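# The worst case of RLT branch-and-bound for the eigenvalue complementarity problem

Claude

*Autonomous unpublished manuscript*

**Abstract** The branch-and-bound method of Júdice, Sherali and Ribeiro for the Eigenvalue Complementarity Problem (EiCP) is analyzed on instances that have no solution. For integer matrices of large order $n$ with entries at most $H$ in absolute value, and an explicit search interval that covers all possible eigenvalues, the worst-case number of nodes is shown to be $(nH)^{\Theta(n^2)}$. For entries in $\{0,\pm1\}$ this is $2^{\Theta(n^2\log n)}$, although complete enumeration has only $2^n-1$ supports to inspect. The lower bound holds for every choice of branching indices and splitting points. It survives the addition of all Reformulation–Linearization Technique (RLT) products of any fixed degree. In contrast, a semidefinite strengthening with no new variables yields trees with $O(2^nn^3\log(nH))$ nodes on the same class of instances.

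**Keywords** Complementarity · Eigenvalue problems · Branch-and-bound · Lower bounds

## 1 Introduction

Let $A,B\in\mathbb R^{n\times n}$, with $x^TBx>0$ for all $x\ne0$. A number $\lambda>0$ is a *complementary eigenvalue* of $(A,B)$ if $(\lambda B-A)x$ is nonnegative and orthogonal to $x$ for some nonzero $x\ge0$. With $t=1/\lambda$ and $e$ the vector of ones, the Eigenvalue Complementarity Problem takes the form

$$
\text{EiCP}(A,B):\qquad w=Bx-tAx,\quad e^Tx=1,\quad x\ge0,\quad w\ge0,\quad x^Tw=0,\quad t>0. \tag{1}
$$

A solution need not exist, and deciding whether it does is NP-hard [14]. If $(x,t)$ is a solution and $S$ is the support of $x$, then $t$ is a root of the nonzero polynomial $\det(B_{SS}-tA_{SS})$. Complete enumeration therefore has at most $n2^{n-1}$ candidate values to test. If $A$ and $B$ have *height* $H$, meaning that their entries are integers in $[-H,H]$, Cauchy's root bound also gives

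$$
t\le\Gamma:=(n+1)!\,(2H)^n .
$$

As an alternative to enumeration, Júdice, Sherali and Ribeiro [9] proposed the algorithm BBRLT. It branches on complementary pairs and on an interval for $t$, and it fathoms nodes with a linear program obtained by the RLT [15]. They proved convergence without bounding the tree, observed a steep growth of the effort with $n$, and suggested that a different set of constraints might perform better. Enumerative methods of the same family were developed in [7, 10].

Exponential lower bounds for branch-and-bound are known for integer programs [4, 8] and for McCormick branching in matrix completion [3]. It is also known that relaxations with a low convergence order can produce clusters of boxes near a minimizer [5], and that linear hierarchies can be weaker than semidefinite ones [11]. These results do not give the worst case of BBRLT, which has only $2^n$ complementarity patterns and a single continuous branching variable. We are not aware of a published bound for it.

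This paper determines that worst case for unsolvable instances, up to a constant in the exponent. For large $n$, height $H$ and search interval $[0,\Gamma]$, it is $(nH)^{\Theta(n^2)}$ (Theorems 2 and 3). The hard instances have $B=I$. For $H=1$ and large $n$, the tree has more nodes than there are $\{0,\pm1\}$-matrices of order $n$. Neither another branching rule nor RLT products of a higher fixed degree can reduce the order of the exponent. With a stopping tolerance $\delta$ and a fixed order $n$ divisible by four, the method can still need $\Omega(\delta^{-1+2/n})$ interval splits (Theorem 4). On the positive side, a semidefinite strengthening, combined with branching on the complementary pairs first, brings the tree within a polynomial factor of $2^n$ (Theorem 5).

The hard instances adapt Mignotte's polynomials with nearly coincident roots [13], which were used in [1] to obtain integer matrices with very close eigenvalues. The factor $\log n$ in the exponent comes from the ill-conditioned matrices of Alon and Vũ [2]. Close eigenvalues by themselves would only account for a deep tree. The main step is to show that suitable nonreal eigenvalues force a wide one.

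Section 2 describes the method and a larger class of trees. Section 3 derives a general lower bound, which is applied to integer matrices in Sect. 4. The matching upper bound is proved in Sect. 5, and tolerances are treated in Sect. 6. The last section contains the semidefinite strengthening and some conclusions.

## 2 The branch-and-bound method and its refutations

### 2.1 The algorithm BBRLT

The normalization constant $p$ of [9] is taken to be one. A *node* consists of an interval $[l,u]$ for $t$ and two disjoint index sets $I_0$ and $J_0$, on which $w_i=0$ and $x_i=0$ are respectively imposed. The root has $I_0=J_0=\emptyset$ and interval $[\epsilon,\Delta]$. Throughout, $0\le\epsilon\le1/2$ and $\Delta$ is a positive integer.

The linear program of a node, called LP($k$) in [9], has nonnegative variables $x,y,\bar w,z\in\mathbb R^n$ and $t$, together with symmetric entrywise nonnegative matrices $X,V$. Here $y$, $X$ and $V$ stand for $tx$, $xx^T$ and $txx^T$. The program minimizes $e^Tz$ subject to

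$$
\bar w=Bx-Ay,\qquad e^Tx=1,\qquad e^Ty=t,\qquad lx\le y\le ux, \tag{2}
$$

$$
z=\operatorname{diag}(BX-AV),\qquad Xe=x,\qquad Ve=y, \tag{3}
$$

$$
\bar w_i=0\ \ (i\in I_0),\qquad x_i=0\ \ (i\in J_0),\qquad z_i=0\ \ (i\in I_0\cup J_0). \tag{4}
$$

The node is fathomed if this program is infeasible or has a positive value. Otherwise the quantities

$$
\theta_1=\max_i x_i\bar w_i,\qquad \theta_2=\max_i|y_i-tx_i|
$$

are computed at an optimal solution, and one of three steps is taken.

- If $\theta_1=\theta_2=0$, the algorithm stops with a solution of (1).
- If $\theta_1>\theta_2$, it branches on $\{w_i=0\}\vee\{x_i=0\}$ for an index attaining $\theta_1$.
- Otherwise it splits $[l,u]$ into two intervals, each of length at least $\eta(u-l)$, where $\eta\in(0,1/2)$ is a fixed parameter.

### 2.2 Refutations of level $D$

The lower bounds will cover much stronger relaxations. Let $n\ge3$, and regard $w=Bx-tAx$ as a vector over the ring $\mathcal R=\mathbb R[x_1,\dots,x_n,t,t^{-1}]$. Three lists are attached to a node:

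- the *equations* $e^Tx-1$, $x_iw_i$ for all $i$, $w_i$ for $i\in I_0$, and $x_i$ for $i\in J_0$;
- the *sign factors* $x_i$, $w_i$, $t$ and $t^{-1}$;
- the *interval factors* $t-l$ and $u-t$.

Let $D\ge1$ be an integer. The node is called *$D$-open* if there is a linear functional $L:\mathcal R\to\mathbb R$ such that

1. $L(1)=1$;
2. $L$ vanishes on the ideal generated by the equations;
3. $L(f)\ge0$ for every product $f$ of at most $n$ sign factors and at most $D$ interval factors.

Such a functional satisfies all the linearized RLT products of at most $\min\{n,D\}$ inequalities, and all multiples of the equations. Since $t^{-1}$ is a sign factor, bound factors written in terms of $\lambda$ are included as well.

A *$D$-refutation* is a finite tree with no $D$-open leaf, grown from the root by complementarity branchings on arbitrary indices and interval splits at arbitrary points.

**Lemma 1** *A run of BBRLT that ends with all leaves fathomed is a $D$-refutation for every $D\ge1$.*

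*Proof* At a $D$-open node, give the variables $x_i,t,y_i,\bar w_i,X_{ij},V_{ij}$ the respective values

$$
L(x_i),\quad L(t),\quad L(tx_i),\quad L(w_i),\quad L(x_ix_j),\quad L(tx_ix_j),
$$

and put $z=0$. The equalities in (2)–(4) follow from linearity and conditions 1 and 2. The inequalities follow from condition 3. The program has value zero, so the node is not fathomed. □

## 3 A lower bound from approximate eigenvectors

### 3.1 Reduction to an ordinary eigenvalue problem

Given $M\in\mathbb R^{\nu\times\nu}$ and $n\ge2\nu$, consider the matrix of order $n$

$$
A_M=\begin{pmatrix}M&-M&0\\-M&M&0\\0&0&0\end{pmatrix},
$$

whose last block may be empty. Vectors are partitioned accordingly as $x=(x^+,x^-,x^0)$.

**Lemma 2** *If $(x,t)$ solves EiCP$(A_M,I)$, then $d=x^+-x^-$ is an eigenvector of $M$ for the eigenvalue $1/t$, the vectors $x^+,x^-$ are its positive and negative parts, and $x^0=0$. In particular, the problem is unsolvable if $M$ has no positive eigenvalue.*

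*Proof* For $B=I$ the complementarity conditions read $x=\max\{0,tA_Mx\}$. Hence $x^\pm=\max\{0,\pm tMd\}$ and $x^0=0$. Subtraction gives $d=tMd$, and $d=0$ would imply $x=0$. □

A small example indicates where the difficulty arises. For $\gamma>0$ the matrix

$$
M=\begin{pmatrix}0&1\\-1-\gamma^2&2\end{pmatrix}
$$

has eigenvalues $1\pm\mathrm i\gamma$. Constraints (2) allow each coordinate to use its own value $1+\mu_i$ of $\lambda$. The matrix $M-\operatorname{diag}(1+\mu_1,1+\mu_2)$ is singular when $\mu_1-\mu_2=\mu_1\mu_2+\gamma^2$. One thus expects a range of length about $\gamma$ to be cut into pieces of length about $\gamma^2$. The next result makes this precise for every level $D$.

### 3.2 Construction of open nodes

The functional used below is Hermite's classical contour formula for interpolation.

**Theorem 1** *Let $\Omega=\{t\in\mathbb C:|t-t_0|\le r\}$, where $3/4\le t_0\le1$ and $0<r\le1/4$. Let the $\mathbb C^\nu$-valued functions $d,\psi$ and the scalar function $F$ be analytic near $\Omega$, with $d(t)$ real for real $t$. Assume that on $\Omega$*

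$$
(I-tM)\,d(t)=F(t)\,\psi(t),\qquad \operatorname{Re}d_i(t)\ge\tfrac12,\qquad |d_i(t)|\le6\quad(i=1,\dots,\nu). \tag{5}
$$

*Assume also that $F$ has no zero on $\partial\Omega$. Let $T\subseteq[t_0-r/2,\,t_0+r/2]\cap[\epsilon,\Delta]$ be a closed interval, and let $\xi>0$ satisfy*

$$
\max_T|F|\le\xi\,\min_{\partial\Omega}|F| .
$$

*Then the number $N$ of distinct splitting points in any $D$-refutation of EiCP$(A_M,I)$ satisfies*

$$
N+1>\frac{|T|}{6r}\,\bigl(4\cdot144^n\,\xi\bigr)^{-1/D}. \tag{6}
$$

*Proof* Put $h=3r(4\cdot144^n\xi)^{1/D}$ and suppose that (6) fails, so that $N+1\le|T|/(2h)$. Then $h\le r$, and $T$ contains an interval $[\tau-h,\tau+h]$ with no splitting point in its interior.

Descend from the root as follows. At a split, take the child containing this interval. At a complementarity branching, take $w_i=0$ if $i\le\nu$ and $x_i=0$ otherwise. We show that the leaf so reached is $D$-open.

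For $f\in\mathcal R$, let $\hat f$ be the function of $t$ obtained by substituting

$$
x^+=\frac{d(t)}{e^Td(t)},\qquad x^-=0,\qquad x^0=0 .
$$

It is analytic near $\Omega$, since $t$ and $e^Td(t)$ do not vanish there. Define

$$
\Lambda(f)=\hat f(\tau)-\frac{F(\tau)}{2\pi\mathrm i}\oint_{\partial\Omega}\frac{\hat f(t)\,dt}{(t-\tau)F(t)} .
$$

By Cauchy's formula, $\Lambda(f)=0$ whenever $\hat f$ is a multiple of $F$ by an analytic function. Since $|t-\tau|\ge r/2$ on $\partial\Omega$, we also have

$$
|\Lambda(f)-\hat f(\tau)|\le2\xi\max_{\partial\Omega}|\hat f| . \tag{7}
$$

The substitution gives

$$
\hat w^+=\frac{F\psi}{e^Td},\qquad \hat w^-=\hat x^+-\hat w^+,\qquad \hat w^0=0 .
$$

Every equation of the leaf therefore becomes a multiple of $F$, and $\Lambda$ vanishes on the ideal they generate.

Now let $f$ be a product as in condition 3. If it contains a component of $x^-$, $x^0$, $w^+$ or $w^0$, then $\Lambda(f)=0$. Otherwise each factor $w_i^-$ may be replaced by $x_i^+$ without changing $\Lambda(f)$. After this replacement all the factors are positive at $\tau$, and they obey the following bounds on $\Omega$.

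- By (5), $\hat x_i^+(\tau)\ge1/(12\nu)$ and $|\hat x_i^+(t)|\le12/\nu$. Also $1/2\le|t|\le5/4$. So each sign factor has modulus at most $144$ times its value at $\tau$.
- Since $\tau-l\ge h$, we have $|t-l|\le(\tau-l)+2r\le(3r/h)(\tau-l)$. The same estimate holds for $u-t$.

By (7) and the choice of $h$,

$$
\operatorname{Re}\Lambda(f)\ge\hat f(\tau)\bigl(1-2\xi\cdot144^n(3r/h)^D\bigr)=\tfrac12\hat f(\tau)>0 .
$$

This includes $f=1$. Thus $L=\operatorname{Re}\Lambda/\operatorname{Re}\Lambda(1)$ satisfies conditions 1–3, which contradicts the definition of a refutation. □

## 4 Hard instances with integer data

Theorem 1 is now applied to prove the main result.

**Theorem 2** *There are absolute constants $c,n_0>0$ with the following property. For all integers $H\ge1$, $D\ge1$ and $n\ge n_0D$, there is a matrix $A$ of order $n$ and height $H$ such that EiCP$(A,I)$ has no solution and every $D$-refutation of it uses at least*

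$$
(nH/D)^{\,c\,n^2/D^2}
$$

*distinct splitting points.*

The proof occupies this section. Put

$$
m=2D,\qquad g=\lfloor n/(54D)\rfloor .
$$

By the choice of $n_0$, we may assume that $g$ exceeds any given absolute constant. No attempt is made to optimize constants.

### 4.1 A matrix without real eigenvalues

Alon and Vũ [2] proved that the largest absolute value of an entry of $C^{-1}$, over all nonsingular $0/1$ matrices $C$ of order $g$, is $g^{(1/2+o(1))g}$. If $H\le g$, let $C$ attain this maximum. If $H>g$, let $C$ be the bidiagonal matrix with ones on the diagonal and $H$ above it, whose inverse has an entry $\pm H^{g-1}$. In both cases $C$ has height $H$ and, for large $g$,

$$
\alpha:=\max_{i,j}|(C^{-1})_{ij}|\ \ge\ (gH)^{g/5}\ \ge\ 400g^2 . \tag{8}
$$

Let

$$
K=\begin{pmatrix}0&C\\-C^T&0\end{pmatrix},\qquad R(\mu)=(\mu I-K)^{-1}.
$$

As $K$ is skew-symmetric and nonsingular, $R(\mu)$ exists for every real $\mu$. The largest absolute value of an entry of $R(0)$ is $\alpha$. Let it occur in position $(i_*,j_*)$, let $b$ be the $j_*$th unit vector, and define

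$$
G(\mu)=R_{i_*j_*}(\mu)^2,\qquad \rho(\mu)=\frac1\mu-G(\mu),\qquad F=\mu^{mg}+\rho(\mu)^m .
$$

Consider vectors $v$ made up of scalars $a_1,\dots,a_m$, vectors $f_1,f_1',\dots,f_m,f_m'$ of length $2g$, and scalars $c_1,\dots,c_{mg}$. Their length is $m(5g+1)$, and their first coordinate is $a_1$. Introduce the linear forms

$$
\sigma_0=c_1,\qquad \sigma_j=a_j-(f_j')_{i_*}\quad(j=1,\dots,m).
$$

Let $Z$ be the matrix for which $\mu v=Zv$ is the system

$$
\begin{aligned}
&\mu a_j=\sigma_{j-1},\qquad \mu f_j=Kf_j+\sigma_{j-1}b,\qquad \mu f_j'=Kf_j'+(f_j)_{i_*}b &&(j=1,\dots,m),\\
&\mu c_i=c_{i+1}\quad(i<mg),\qquad \mu c_{mg}=-\sigma_m .
\end{aligned}\tag{9}
$$

The matrix $Z$ has height $H$ and zero diagonal, so $I+Z$ also has height $H$.

Suppose that $\mu\ne0$ and that $R(\mu)$ exists. Solving successively, we find that the solutions of all the equations (9) but the last are the multiples of the vector $v(\mu)$ given by

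$$
c_i=\mu^i,\qquad a_j=\rho^{j-1},\qquad f_j=\mu\rho^{j-1}Rb,\qquad f_j'=\mu\rho^{j-1}R_{i_*j_*}Rb. \tag{10}
$$

For this vector $\sigma_j=\mu\rho^j$. Hence, with $b'$ the unit vector of the coordinate $c_{mg}$,

$$
(\mu I-Z)\,v(\mu)=\mu F\,b' . \tag{11}
$$

**Lemma 3** *The matrix $Z$ has no real eigenvalue.*

*Proof* For real $\mu\neq0$ we have $F>0$, because $m$ is even. So (11) excludes $\mu$. For $\mu=0$, system (9) gives $\sigma_0=\dots=\sigma_m=0$ and $c_2=\dots=c_{mg}=0$. The nonsingularity of $K$ then gives $f_j=f_j'=0$. Finally $c_1=\sigma_0=0$ and $a_j=\sigma_j=0$. □

### 4.2 Estimates near a zero of $\rho$

From now on $\mu=1/t-1$.

**Lemma 4** *Let $r=\alpha^{-4}/2$. There is a real $t_0<1-r$ such that, whenever $|t-t_0|\le r$, the matrix $R(\mu)$ exists and*

$$
|t-1|\le\frac1{100},\qquad 0<|\mu|\le\frac1\alpha,\qquad \frac{|t-t_0|}{4r}\le|\rho(\mu)|\le\frac{|t-t_0|}{r},\qquad \|v(\mu)\|_\infty\le2 .
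$$

*Proof* We have $\|R(0)\|_2\le g\alpha$. For $|\mu|\le2\alpha^{-2}$, the Neumann series and (8) give

$$
\|R(\mu)-R(0)\|_2\le2|\mu|g^2\alpha^2\le4g^2\le\alpha/100 .
$$

On this disc the entries of $R$ therefore have modulus at most $1.01\alpha$, and $|G-\alpha^2|\le\alpha^2/40$. By Cauchy's estimate, $|G'|\le\alpha^4/20$ for $|\mu|\le1.5\alpha^{-2}$.

It follows that $\rho$ is positive at $0.96\alpha^{-2}$ and negative at $1.04\alpha^{-2}$. Let $\mu_0$ be a zero between these points. For $0<|\mu-\mu_0|\le0.01\alpha^{-2}$, write

$$
\frac{\rho(\mu)}{\mu-\mu_0}=-\frac1{\mu\mu_0}-\frac{G(\mu)-G(\mu_0)}{\mu-\mu_0}.
$$

The first term has modulus between $0.9\alpha^4$ and $1.1\alpha^4$, and the second has modulus at most $0.05\alpha^4$.

Put $t_0=1/(1+\mu_0)$. Since $\alpha\ge400$, we have $t_0<1-r$, and $|t-t_0|\le r$ implies $|t-1|\le1/100$. Then $|\mu-\mu_0|=|t-t_0|/(|t|t_0)$ lies between $0.99|t-t_0|$ and $1.03|t-t_0|$, and in particular is at most $0.01\alpha^{-2}$. Consequently

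$$
\tfrac12\alpha^4|t-t_0|\le|\rho(\mu)|\le2\alpha^4|t-t_0|,\qquad 0.95\alpha^{-2}\le|\mu|\le1.05\alpha^{-2}.
$$

These imply the stated bounds on $\rho$ and $\mu$. As $|\rho|\le1$, every entry in (10) has modulus at most $1.05\cdot1.01^2<2$. □

### 4.3 Completion of the proof

The vector $v(\mu)$ does not have the positivity required in (5). This is repaired by adding an offset, in a way that preserves the height. Let $M$ act on triples $(d^1,d^2,d^3)$, where $d^1$ and $d^2$ have length $m(5g+1)$ and $d^3$ has length three, by

$$
M\begin{pmatrix}d^1\\d^2\\d^3\end{pmatrix}
=\begin{pmatrix}(I+Z)(d^1-d^2)+(e^Td^3)\,e\\(e^Td^3)\,e\\(d^1-d^2)_1\,e\end{pmatrix}.
$$

This matrix has height $H$, and its order $\nu$ satisfies

$$
2\nu=8D(5g+1)+6\le54Dg-2\le n-2 .
$$

Take $A=A_M$.

Suppose that $Md=\lambda d$ with $\lambda>0$. Subtracting the first two block rows gives $Z(d^1-d^2)=(\lambda-1)(d^1-d^2)$, so $d^1=d^2$ by Lemma 3. The third block row then gives $d^3=0$, and the second gives $d^2=0$. Thus $M$ has no positive eigenvalue, and EiCP$(A,I)$ is unsolvable by Lemma 2.

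On the disc $\Omega$ of Lemma 4, put

$$
d(t)=\bigl(v(\mu)+3t^2e,\ \ 3t^2e,\ \ te\bigr).
$$

The first coordinate of $v(\mu)$ is one, and $I-t(I+Z)=t(\mu I-Z)$. Hence (11) gives

$$
(I-tM)\,d(t)=F\cdot(t\mu b',\,0,\,0).
$$

Since $|t-1|\le1/100$ and $\|v(\mu)\|_\infty\le2$, all of (5) holds. Moreover $d(t)$ is real for real $t$.

Let $\gamma=\alpha^{-g}$ and $T=[t_0-\gamma r,\,t_0+\gamma r]\subseteq[0.99,1]$. By Lemma 4, $|\mu|^{mg}\le\gamma^m$ on $\Omega$, while $|\rho|\le\gamma$ on $T$ and $|\rho|\ge1/4$ on $\partial\Omega$. Therefore

$$
\max_T|F|\le2\gamma^m,\qquad \min_{\partial\Omega}|F|\ge4^{-m}-\gamma^m\ge\tfrac12\,4^{-m},
$$

and Theorem 1 applies with $\xi=4(4\gamma)^{2D}$. Using $n/D\le108g$, we obtain

$$
N+1>\frac{\gamma}{3}\,(16\cdot144^n)^{-1/D}(4\gamma)^{-2}\ \ge\ \frac1{768}\Bigl(\frac{\alpha}{144^{108}}\Bigr)^{g}.
$$

For large $g$, this and (8) give $N\ge\alpha^{g/2}\ge(gH)^{g^2/10}$. Finally, $g\ge108$ implies $g^2\ge n/D$, whence $gH\ge(nH/D)^{1/2}$. Theorem 2 follows with $c=1/(20\cdot108^2)$. □

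The same obstruction affects the computation of all eigenvalues of a solvable instance. Place a $2\times2$ block of ones on the diagonal of the last block of $A$. The only complementary eigenvalue is then $\lambda=2$, and the functional in Theorem 1 is unchanged. The bound of Theorem 2 therefore holds for every tree whose $D$-open leaves are confined to $t\le3/4$.

## 5 An upper bound for the method

In this section $n\ge2$, the matrices $A$ and $B$ have height $H$, and (1) has no solution. The aim is to show that BBRLT never splits a very short interval. Define

$$
\varphi_0=\Gamma^{-2n}(2n\Gamma^2\Delta)^{-n},\qquad h_0=\Bigl(\frac{\varphi_0}{6nH\Delta}\Bigr)^2,
$$

so that

$$
\log(\Delta/h_0)=O\bigl(n^2\log(nH)+n\log\Delta\bigr). \tag{12}
$$

For a nonempty index set $S$, let $\varphi_S(t)$ be the least $\sigma$ for which some $x\ge0$ with $e^Tx=1$ and support in $S$ satisfies

$$
|w_i|\le\sigma\ \ (i\in S),\qquad w_i\ge-\sigma\ \ (i\notin S),\qquad\text{where } w=(B-tA)x .
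$$

**Lemma 5** *For every $S$ and every $t\in[0,\Delta]$, $\varphi_S(t)\ge\varphi_0$.*

*Proof* The function $\varphi_S$ is continuous. It is positive for $t>0$ because (1) is unsolvable, and at $t=0$ because $B$ is positive definite.

Call the sum of the absolute values of the coefficients of a polynomial its *length*. For each $t$, the linear program defining $\varphi_S(t)$ has an optimal vertex. By Cramer's rule, $\varphi_S(t)=P(t)/Q(t)$ with $Q(t)\ne0$, where $(P,Q)$ belongs to a finite family of pairs of integer polynomials of degree at most $n$ and length at most $\Gamma$.

Let $E$ be the set of roots in $[0,\Delta]$ of the nonzero polynomials among

$$
t,\qquad t-\Delta,\qquad Q,\qquad P\tilde Q-\tilde PQ,\qquad P'Q-PQ',
$$

where $(P,Q)$ and $(\tilde P,\tilde Q)$ range over the family. Between consecutive points of $E$, the distinct rational functions of the family have no poles, do not meet, and are monotone. By continuity $\varphi_S$ coincides there with one of them. Its minimum is thus attained at some $\tau\in E$, which is a root of a nonzero integer polynomial of degree at most $2n$ and length at most $\ell=2n\Gamma^2\Delta$.

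It remains to use Liouville's argument. Write $\varphi_S(\tau)=P(\tau)/Q(\tau)$. Let the minimal polynomial of $\tau$ over $\mathbb Z$ have leading coefficient $a$ and roots $\tau_1=\tau,\dots,\tau_k$, where $k\le2n$. Its Mahler measure $|a|\prod_i\max\{1,|\tau_i|\}$ is at most $\ell$. Since $P(\tau)\neq0$, the number $a^n\prod_iP(\tau_i)$ is a nonzero integer. As $|P(\tau_i)|\le\Gamma\max\{1,|\tau_i|\}^n$, it follows that

$$
|P(\tau)|\ge\Gamma^{1-2n}\ell^{-n}\max\{1,\tau\}^n .
$$

Division by $|Q(\tau)|\le\Gamma\max\{1,\tau\}^n$ completes the proof. □

**Lemma 6** *Let $[l,u]\subseteq[0,\Delta]$ have length $h>0$. If (2) has a nonnegative solution with $x_i\bar w_i\le h$ for all $i$, then $h\ge h_0$.*

*Proof* We may assume $h<1/n^2$. Then $S=\{i:x_i>\sqrt h\}$ is nonempty, and $\bar w_i\le\sqrt h$ on $S$. Let $x'$ be obtained from $x$ by setting the coordinates outside $S$ to zero and rescaling to sum one, so that $\|x'-x\|_1\le2n\sqrt h$. By (2), $t\in[l,u]$ and $\|y-tx\|_1\le h$. Hence

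$$
\|(B-tA)x'-\bar w\|_\infty=\|(B-tA)(x'-x)+A(y-tx)\|_\infty\le4nH\Delta\sqrt h+Hh .
$$

Thus $\varphi_S(t)\le6nH\Delta\sqrt h$, and Lemma 5 applies. □

These estimates and Theorem 2 together determine the worst case.

**Theorem 3** *On an unsolvable instance of order $n\ge2$ and height $H$, every run of BBRLT terminates with at most $2^{n+1}\Delta/(\eta h_0)$ nodes. For fixed $\eta$, root interval $[0,\Gamma]$ and $n\ge n_0$, the worst-case number of nodes over such instances is*

$$
(nH)^{\Theta(n^2)},
$$

*uniformly in $H\ge1$. The lower bound is attained with $B=I$, whatever optimal solutions and node order are chosen.*

*Proof* When an interval of length $h$ is split, we have $\theta_1\le\theta_2\le h$. By Lemma 6, $h\ge h_0$, and both children have intervals of length at least $\eta h_0$.

Give each node the weight $(u-l)2^{-|I_0\cup J_0|}$. Under either type of branching, the weights of the children add up to that of the parent. The root has weight $\Delta-\epsilon$, and every node has weight at least $2^{-n}\min\{\Delta-\epsilon,\eta h_0\}$. At every stage there are therefore at most $2^n\Delta/(\eta h_0)$ leaves, which proves the first assertion.

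For $\Delta=\Gamma$ this bound is $(nH)^{O(n^2)}$ by (12). The lower bound follows from Lemma 1 and Theorem 2 with $D=1$. □

## 6 The effect of a stopping tolerance

An implementation would stop as soon as $\max\{\theta_1,\theta_2\}\le\delta$, for some $\delta\in(0,1)$. Only intervals longer than $\delta$ are then split. By the weight argument above, the tree has at most $2^{n+1}\Delta/(\eta\delta)$ nodes on any instance. This is the dependence on $\delta$ of a uniform grid in $t$, and the next theorem shows that it is nearly attained.

**Theorem 4** *Fix $\Delta$ and a positive multiple $n$ of four. There is $c'>0$ such that, for every sufficiently small $\delta$, some real matrix $A$ of order $n$ with entries in $[-2,2]$ has the following property. Every run of BBRLT with tolerance $\delta$ on EiCP$(A,I)$ performs at least $c'\delta^{-1+2/n}$ interval splits.*

*Proof* Let $m=n/2$ and $0\le\gamma\le1/10$. Define $Z_\gamma$ by $(Z_\gamma v)_i=v_{i+1}$ for $i<m$ and $(Z_\gamma v)_m=-\gamma^mv_1$. Let $U$ be the matrix that adds the first coordinate to each of the others, and put

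$$
M_\gamma=I+UZ_\gamma U^{-1},\qquad A=A_{M_\gamma}.
$$

The entries of $M_\gamma$ lie in $[-2,2]$, and

$$
\det(I-tM_\gamma)=(1-t)^m+(t\gamma)^m . \tag{13}
$$

For $\gamma>0$, apply Theorem 1 with $t_0=1$, $r=1/4$, $T=[1-\gamma/2,1]$ and

$$
d=(1,\,1+\mu,\,\dots,\,1+\mu^{m-1}),\qquad F=\mu^m+\gamma^m .
$$

Here $(I-tM_\gamma)d$ is $tF$ times the last unit vector. We have $|\mu|\le1/3$ on $\Omega$, $|\mu|\ge1/5$ on $\partial\Omega$ and $|\mu|\le\gamma$ on $T$. So (5) holds and $\xi=4(5\gamma)^m$ is admissible. Every 1-refutation therefore has $\Omega(\gamma^{1-m})$ splits as $\gamma\to0$.

We claim that there is $\kappa>0$ such that, for all small $\gamma>0$, no node passes the stopping test with $\delta=\kappa\gamma^m$. Otherwise there is a sequence with $\gamma\to0$ and $\delta/\gamma^m\to0$, along which (2) has nonnegative solutions with $t\le\Delta$ and $\theta_1,\theta_2\le\delta$. A subsequence converges to a solution of EiCP$(A_{M_0},I)$, since a limit with $t=0$ would have $x^Tx=0$.

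The only eigenvalue of $M_0$ is one, and its eigenspace is spanned by $e$. By Lemma 2 the limit has $t=1$ and, after exchanging the two blocks if necessary, $x=(e/m,0)$ and $w=(0,e/m)$. Thus $x^+$ and $\bar w^-$ stay bounded away from zero in every coordinate along the subsequence. Then $\theta_1\le\delta$ gives $x^-=O(\delta)$ and $\bar w^+=O(\delta)$. Together with $\theta_2\le\delta$, this yields $(I-tM_\gamma)x^+=O(\delta)$. Hence $\det(I-tM_\gamma)=O(\delta)$, contrary to (13).

Given a small $\delta$, take $\gamma=(\delta/\kappa)^{1/m}$. The run must end with all leaves fathomed. By Lemma 1 it performs $\Omega(\gamma^{1-m})=\Omega(\delta^{-1+2/n})$ splits. □

## 7 A semidefinite strengthening and conclusions

The functional of Theorem 1 exploits nonreal eigenvalues, which the linear relaxations cannot cheaply tell from real ones. Positive semidefinite moment matrices are known to eliminate nonreal solutions of polynomial systems [12], and semidefinite hierarchies have been applied to complementary eigenvalues in [6]. Here a very small part of that machinery suffices. Consider the constraints

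$$
(BX-AV)_{ij}=0\quad(i\in I_0,\ 1\le j\le n),\qquad lX\preceq V\preceq uX, \tag{14}
$$

where $\preceq$ is the semidefinite order. They are valid, since they hold for $X=xx^T$ and $V=txx^T$ at any solution belonging to the node. The equalities in (14) are already satisfied at every 1-open node, so any gain over Theorem 2 is due to the two matrix inequalities.

**Theorem 5** *Let EiCP$(A,B)$ be unsolvable, of order $n\ge2$ and height $H$. Starting from $[0,\Gamma]$, branch on all $n$ complementary pairs, and then bisect every node whose relaxation is feasible. The resulting tree has $O(2^nn^3\log(nH))$ nodes in each of the following cases:*

- *(a) the relaxation consists of the constraints of the linear program together with (14);*
- *(b) the relaxation consists of the constraints of the linear program alone, $A$ is symmetric and $B=I$.*

*Proof* Consider a feasible node with $I_0=S$ and $J_0$ the complement of $S$. Then $S\neq\emptyset$ and all the products $x_i\bar w_i$ vanish, so $u-l\ge h_0$ by Lemma 6. By (12), the bisection has depth $O(n^2\log(nH))$.

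We show that, if $l>0$, the interval $[l,u]$ contains one of the at most $n$ roots of $\det(B_{SS}-tA_{SS})$. For each $S$ there are then at most $2n+1$ feasible nodes at each depth, and the theorem follows.

(a) By (2)–(4) and nonnegativity, $X$ and $V$ vanish outside $S\times S$, and $e^TXe=1$. From (14), $0\preceq V-lX\preceq(u-l)X$. Hence $X_{SS}=YY^T$ for a nonzero $Y$ of full column rank, and $V_{SS}=YWY^T$ for a symmetric $W$ with eigenvalues in $[l,u]$. The equalities in (14) give $B_{SS}Y=A_{SS}YW$. If $Wq=\tau q$ with $q\neq0$, then $(B_{SS}-\tau A_{SS})Yq=0$ and $Yq\ne0$.

(b) Here $A_{SS}y_S=x_S$, $y_S\ne0$ and $y_S/u\le x_S\le y_S/l$. Let $\beta$ and $\omega$ be the center and the radius of $[1/u,1/l]$. Then $\|(A_{SS}-\beta I)y_S\|_2\le\omega\|y_S\|_2$. Being symmetric, $A_{SS}$ has an eigenvalue in $[1/u,1/l]$. □

The worst-case cost of BBRLT on unsolvable integer instances thus comes from the interval splits, and for $B=I$ the lower bound depends on the asymmetry of $A$. Deleting constraints, as suggested in [9], cannot reduce the order of the exponent, and neither can adding RLT products of any fixed degree. The semidefinite constraints (14) do reduce it.

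Two questions remain open. The first is whether the dependence on $D$ in Theorem 2 is sharp when $D$ grows with $n$. The second is the cost of finding a single solution of a solvable instance, which depends on the order in which the nodes are explored and is not bounded from below by the present results.
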